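# OrthoCut: a deterministic direct search with near-optimal complexity for weakly convex problems with Boolean constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many black-box evaluations are needed to minimize a nonsmooth function of $n$ variables under a constraint that only answers yes or no. The objective and the hidden constraint function are assumed $\rho$-weakly convex, and a feasible ball is given. We construct a deterministic direct search, built on orthogonal polls, that uses only exact feasibility tests and exact comparisons. After a start-up cost of $n^2$ times a polylogarithmic factor, it visits an $\varepsilon$-stationary point, in the Fritz John sense, within $O(n^2\log^3 n\cdot\rho\Delta/\varepsilon^2)$ evaluations, where $\Delta$ bounds the initial gap. When $C\log n\le\rho\Delta/\varepsilon^2\le e^{n/C}$, no algorithm, even a randomized one, improves on this by more than logarithmic factors. On convex problems with a bounded level set, the method removes a quarter of the gap every $O(n^2\log^3 n)$ evaluations after start-up. This is also optimal up to logarithmic factors for accuracies below $n^{-4}$.

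**Key words.** direct search, deterministic algorithms, orthogonal directions, Boolean constraints, weak convexity, worst-case complexity

**AMS subject classifications.** 90C56, 90C60, 90C30

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in\mathbb R^n: c(x)\le 0\},$$

where $n\ge2$ and both $f$ and $c$ may be nonsmooth and nonconvex. An *evaluation* at $x$ reveals whether $x\in\Omega$. If so, it also reveals how $f(x)$ ranks among the feasible points already evaluated. The value of $c$ is never seen.

This is the information used by mesh adaptive direct search (MADS) with the extreme barrier [2]. The first MADS instance drew its directions at random. Abramson, Audet, Dennis, and Le Digabel [1] replaced them by deterministic orthogonal directions, obtaining OrthoMADS. Their analysis is asymptotic and leaves two questions open. How many evaluations does such a problem require? Is anything lost by giving up randomness?

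For smooth unconstrained problems, orthogonal polling with sufficient decrease reaches a gradient of norm $\varepsilon$ in $O(n^2\varepsilon^{-2})$ evaluations [22]. Much less is known for nonsmooth problems [7]. At a ridge or a corner, the feasible descent directions may form a very narrow cone, and a fixed set of directions must be exponentially large to meet all such cones. Some regularity is unavoidable. For general Lipschitz functions, deterministic methods need exponentially many queries to reach Goldstein stationarity, even with gradients [6, 13].

We answer both questions, up to logarithmic factors, when $f$ and $c$ are $\rho$-*weakly convex*, meaning that adding $\frac\rho2\|\cdot\|^2$ makes them convex. This class includes convex functions, maxima of functions with Lipschitz gradients, and the corresponding $\ell_1$ and $\ell_\infty$ fitting problems. We assume that a feasible ball is known, and let $\Delta$ bound the optimality gap on it. The results concern a deterministic algorithm called OrthoCut.

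- It visits an $\varepsilon$-stationary point within $O(n^2\log^3n\cdot\rho\Delta/\varepsilon^2)$ evaluations, plus a start-up cost (Theorem 3.7). No Lipschitz constant or constraint qualification is involved.
- On convex problems with a bounded level set, it converges linearly at a rate that depends only on $n$ (Theorem 3.8). On Lipschitz nonconvex problems satisfying an error bound, a variant has cost polylogarithmic in the accuracy (Theorem 3.9).
- The bounds of Theorems 3.7 and 3.8 are optimal up to logarithmic factors among all randomized algorithms, in the parameter ranges given in the abstract (Theorems 4.2 and 4.3).

Thus, within this class, nonsmoothness and nonconvex Boolean constraints add only logarithms to the classical bound $n^2\varepsilon^{-2}$, and randomness saves at most logarithms. These results count evaluations and assume exact arithmetic. OrthoCut does not keep its trial points on a mesh, so it is not a MADS instance.

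The closest earlier results concern convex problems. Nemirovsky and Yudin [15] and Grötschel, Lovász, and Schrijver [8] gave deterministic methods based on values or membership tests, with polynomial bounds of higher degree. Protasov [17] needs $O(n^2\log n\log(1/\varepsilon))$ function values on a known convex domain. Lee, Sidford, and Vempala [14] reach $n^2$, up to logarithms, with a membership oracle, but their method is randomized. Comparisons have been used to estimate normals of smooth level sets in [19, 23]. With subgradients, weakly convex constraints are treated in [9], and nearly linear local rates are obtained in [5].

Several ideas are borrowed. Moving toward worse points in order to produce a cut goes back to [15]. Nested step lengths are in the spirit of [17] and of lexicographic differentiation [16]. Cuts are combined as in the method of inscribed ellipsoids [20]. The lower bounds use a family of hidden linear functions modeled on Kerger's near-quadratic bound for deterministic convex optimization [11], together with the hidden path principle of [3, 21]. The main new ingredients are a deterministic cut for nonconvex sets at nearly linear cost, a poll whose shape can be carried from one iteration to the next, and a lower bound in which $n^2$ and $\varepsilon^{-2}$ multiply.

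Section 2 defines stationarity and recalls a volume inequality. Section 3 constructs and analyzes OrthoCut. Section 4 proves the lower bounds, and section 5 discusses limitations.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, $B(x,r)$ is a closed ball, $B=B(0,1)$, and $e_1,\dots,e_n$ are the coordinate vectors. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

## 2. Stationarity and inscribed ellipsoids.

Throughout, $f,c:\mathbb R^n\to\mathbb R$ are $\rho$-weakly convex with $\rho\ge0$, and $f^*=\inf_\Omega f$. We are given $x_0$ and $s_0>0$ such that

$$B(x_0,s_0)\subset\Omega,\qquad \max_{B(x_0,s_0)}f-f^*\le\Delta<\infty. \tag{1}$$

A $\rho$-weakly convex function $F$ has a subgradient $g$ at every $y$. For all $z$ and $t\in[0,1]$,

$$F(z)\ge F(y)+g^T(z-y)-\tfrac\rho2\|z-y\|^2, \tag{2}$$

$$F((1-t)y+tz)\le(1-t)F(y)+tF(z)+\tfrac\rho2t(1-t)\|z-y\|^2. \tag{3}$$

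For $w\in\Omega$, the *improvement function* [18] is

$$F_w(y)=\max\{f(y)-f(w),\,c(y)\}.$$

It is $\rho$-weakly convex and vanishes at $w$. One evaluation decides whether $F_w(y)\le0$. For $\rho>0$ we measure stationarity through a Moreau envelope, as in [4]:

$$\Theta(w)=-\min_y\{F_w(y)+\rho\|y-w\|^2\}\ge0 .$$

A point $w\in\Omega$ is *$\varepsilon$-stationary* if $\Theta(w)\le\varepsilon^2/(8\rho)$.

To interpret this, let $y$ be the minimizer. It is feasible, strong convexity gives $\|y-w\|\le\varepsilon/(2\rho)$, and $2\rho(w-y)\in\partial F_w(y)$. Hence there are $\lambda\in[0,1]$, $g_f\in\partial f(y)$, and $g_c\in\partial c(y)$ with

$$\|(1-\lambda)g_f+\lambda g_c\|\le\varepsilon,\qquad \lambda|c(y)|\le3\varepsilon^2/(8\rho).$$

These are approximate Fritz John conditions.

Let $X$ be a ball of radius $r$, and put

$$\delta=\rho r^2,\qquad D=-\min_XF_w .$$

The pair $(w,X)$ is *deep* if $D>0$ and $D\ge40\delta$.

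**Lemma 2.1.** *Let $\rho>0$, $X=B(x,r)$, and $\|w-x\|\le r/2$. If $(w,X)$ is not deep, then $\Theta(w)\le3200\,\delta$.*

*Proof.* The convex function $\Phi=F_w+\frac\rho2\|\cdot-w\|^2$ vanishes at $w$ and is at least $-40\delta$ on $B(w,r/2)$. If $t=\|y-w\|\ge r/2$, convexity gives $\Phi(y)\ge-80\rho rt$. Therefore $F_w(y)+\rho t^2\ge-80\rho rt+\frac\rho2t^2\ge-3200\,\delta$. The same bound clearly holds for $t\le r/2$. ∎

For a convex body $P$, let $E(P)$ be its inscribed ellipsoid of largest volume, and let $o$ be the center of $E(P)$. We use two published facts.

- John [10]: $P-o\subset n(E(P)-o)$.
- Khachiyan [12]: if a half-space $H$ has $o$ on its boundary, then $\operatorname{vol}E(P\cap H)\le0.85\operatorname{vol}E(P)$.

Set $\tau=1/(4n)$. For a unit vector $p$, let $h(p)=\max_{u\in E(P)}p^T(u-o)$. A *cut* of $P$ is a half-space $\{u:p^T(u-o)\le\beta\}$ with

$$\beta\le\frac{h(p)}{20n}+\frac1{80n^3}. \tag{4}$$

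**Lemma 2.2.** *Let $M\ge1$, let $P_0\subset MB$ be a convex body, and let each $P_{j+1}$ be the intersection of $P_j$ with a cut of $P_j$. If $N=\lceil17n\log(4nM)\rceil$, then $P_N$ contains no ball of radius $\tau$.*

*Proof.* Suppose that it does. Then so does every $P_j$, and John's theorem gives $h(p)\ge\tau/n$. By (4), $\beta\le\theta h(p)$ with $\theta=1/(10n)$.

Translate so that the center of $E(P_j)$ is $0$, and choose $v\in E(P_j)$ with $p^Tv=h(p)$. Since $-v\in P_j$,

$$P_{j+1}-\theta v\subset(1+\theta)\big(P_j\cap\{u:p^Tu\le0\}\big).$$

Each cut therefore multiplies the volume of the inscribed ellipsoid by at most $0.85e^{0.1}<0.94$. But $0.94^NM^n<\tau^n$, a contradiction. ∎

## 3. The OrthoCut algorithm.

OrthoCut maintains a poll of $2n$ feasible points along orthogonal directions, and lowers the value of its *worst* point. A wholly feasible poll keeps a way into the interior of $\Omega$, which a single incumbent in a corner does not.

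Section 3.1 shows that the relevant level sets have useful normals, and section 3.2 computes one from yes/no answers. The resulting cuts are used to rotate and stretch the poll (section 3.3) and then to move it (section 3.4). Section 3.5 assembles the algorithm.

### 3.1. Normal directions.

A *chart* for a ball $X$ of radius $r$ is a triple $(x,A,M)$, with $A$ nonsingular, such that

$$M\ge2,\qquad x+AB\subset X,\qquad M\|A\|^2\le r^2/n .$$

In particular $\|A\|\le r/2$. We identify $u\in\mathbb R^n$ with the point $x+Au$, and define

$$P_0=\{u\in MB:x+Au\in X\},\qquad \eta=\frac1{500n^3M},$$

$$G_w(u)=F_w(x+Au),\qquad T_w=\{u\in P_0:G_w(u)\le-5\delta\}.$$

Note that $B\subset P_0$. The *full poll* is $\{\pm e_i\}$, and the *small poll* at $a$ is $\{a\pm\eta e_i\}$.

A point is *inner* if $G_w\le0$ there, and *outer* if $G_w\ge0$. It may be both. We will use the condition

$$\min_{P_0}G_w<0\quad\text{and}\quad\min_{P_0}G_w\le-9\delta. \tag{5}$$

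**Lemma 3.1.** *Under (5), every outer point $y\in P_0+B$ has a unit vector $\nu(y)$ such that*

$$\nu(y)^T(u-y)\le0\quad\text{for all }u\in T_w, \tag{6}$$

$$\nu(y)^T(b-y)\le\frac{\|b-y\|^2}{3n}\quad\text{for all inner }b. \tag{7}$$

*Proof.* By (2) and $G_w(y)\ge0$, there is a vector $g$ with

$$g^T(u-y)\le G_w(u)+\tfrac\rho2\|A(u-y)\|^2\quad\text{for all }u .$$

For $u\in P_0$ we have $\|A(u-y)\|\le3r$ and $\|u-y\|\le3M$, so the last term is at most $4.5\delta$. Taking $u$ to be a minimizer of $G_w$ on $P_0$ shows that $g\ne0$ and $\|g\|\ge1.5\delta/M$.

Put $\nu(y)=g/\|g\|$. Then (6) is immediate. Inequality (7) holds with constant $\rho\|A\|^2/(2\|g\|)$. This constant is zero if $\rho=0$, and is otherwise at most $M\|A\|^2/(3r^2)\le1/(3n)$. ∎

### 3.2. A cut from yes/no answers.

On a nonsmooth boundary, answers obtained at different points may refer to unrelated normals. The following procedure always stays at an outer point and shortens its step after every answer. All the answers then become statements about a single normal, the one at the last point.

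The input of $\mathrm{Cut}(w,a,z)$ consists of a point $a\in P_0$ whose small poll is inner, and a point $z\in P_0+\eta B$ whose small poll has a known outer point. Let $\ell_k=\eta^{4(k+1)}$.

*Locating the boundary.* Bisect $[a,z]$, evaluating the small poll at each midpoint. Stop as soon as the two ends $a',z'$ satisfy $\|z'-a'\|\le\ell_0$. The small poll at $a'$ is inner, and $q_0=z'+\eta e$ is outer for some signed coordinate vector $e$. Put $b_0=a'+\eta e$.

*Rounds.* Round $k$ starts from an inner point $b_k$ and an outer point $q_k$. Bisect the segment from $q_k$ to $q_k-8\sqrt n\,\ell_ke$, regarding the far end as inner, to obtain an outer point $y_k$ and an inner point $y_k'$ at distance at most $\ell_{k+2}$. Unless this is the last round, evaluate $y_k+\ell_{k+1}d_{k+1}$, where the unit vector $d_{k+1}$ is specified below.

- If this point is inner, call it $b_{k+1}$, and set $q_{k+1}=y_k$ and $\sigma_{k+1}=-1$.
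- Otherwise call it $q_{k+1}$, and set $b_{k+1}=y_k'$ and $\sigma_{k+1}=1$.

*Directions.* Treat in turn the $n-1$ vectors $e_i$ orthogonal to $e$. For each, start with the interval $[-2\sqrt n,2\sqrt n]$. While its length exceeds $\eta^2$, let $\mu$ be its midpoint and use $d=(e_i-\mu e)/\sqrt{1+\mu^2}$ as the next direction. Keep the upper half of the interval if the resulting sign is $1$, and the lower half otherwise. Let $\mu_i$ be the midpoint of the final interval.

The output is the unit vector $p$ in the direction of $e+\sum_i\mu_ie_i$.

**Proposition 3.2.** *Cut uses $O(n\log^2(nM))$ evaluations. If (5) holds, then*

$$p^T(u-z)\le5M\eta\quad\text{for all }u\in T_w .$$

*Proof.* Locating the boundary takes $O(n\log(1/\eta))$ evaluations. There are $O(n\log(1/\eta))$ rounds, each costing $O(\log(1/\eta))$. This proves the count.

Assume (5). Whatever the answers, every point used in the rounds lies within

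$$(1+8\sqrt n)\sum_k\ell_k\le10\sqrt n\,\ell_0\le\frac{\eta}{4\sqrt n}$$

of $b_0$. In particular it lies in $P_0+B$.

*Step 1: $e$ points outward.* Let $y$ be outer with $\|y-b_0\|\le\eta/(4\sqrt n)$. Choose a signed coordinate vector $e'$ with $\nu(y)^Te'\ge1/\sqrt n$. Applying (7) to the inner point $a'+\eta e'$ gives

$$\frac\eta{\sqrt n}-\eta\,\nu(y)^Te-\frac\eta{4\sqrt n}\le9\eta^2 .$$

Therefore

$$\nu(y)^Te\ge\frac1{2\sqrt n}. \tag{8}$$

*Step 2: the bisections are legitimate.* By induction, $b_k$ is inner and $\|q_k-b_k\|\le2\ell_k$. Suppose that the far end $y=q_k-8\sqrt n\,\ell_ke$ were outer. Then (8) would give $\nu(y)^T(b_k-y)\ge4\ell_k-2\ell_k=2\ell_k$. However, (7) bounds the same quantity by $100n\ell_k^2<2\ell_k$. So the far end is inner, and the induction continues.

*Step 3: one normal explains all the answers.* From now on, let $y$ be the outer point produced by the last round, and let $\nu=\nu(y)$. For each $k$,

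$$\|y-y_k\|\le10\sqrt n\,\ell_{k+1},\qquad\|b_k-y\|\le11\sqrt n\,\ell_k .$$

Moreover, $y_k-q_k$ is a nonpositive multiple of $e$. By (7) and (8),

$$\begin{aligned}\nu^T(b_k-q_k)&=\nu^T(b_k-y)+\nu^T(y-y_k)+\nu^T(y_k-q_k)\\&\le121n\ell_k^2+10\sqrt n\,\ell_{k+1}\le131n\eta^4\ell_k .\end{aligned} \tag{9}$$

For $k\ge1$, the vector $q_k-b_k$ is within $\ell_{k+1}$ of $\sigma_k\ell_kd_k$. Hence

$$\sigma_k\nu^Td_k\ge-132n\eta^4\ge-\eta^3. \tag{10}$$

*Step 4: $p$ is close to $\nu$.* Put $\pi=\nu/(\nu^Te)$. By (8), its coordinates lie in $[-2\sqrt n,2\sqrt n]$. For a direction built from $e_i$ and $\mu$, inequality (10) gives $\sigma_k(\pi_i-\mu)\ge-6n\eta^3$. So $\pi_i$ is within $6n\eta^3$ of the final interval, and $|\pi_i-\mu_i|\le\eta^2$. Since $\|\pi\|\ge1$, normalization gives $\|p-\nu\|\le2\sqrt n\,\eta^2\le\eta$.

*Step 5: the cut reaches $z$.* The first bisection gives $z-z'=\lambda(z'-a')=\lambda(q_0-b_0)$ with $0\le\lambda\le5M/\ell_0$. By (9), $\nu^T(z'-z)\le5M\eta^3$. For $u\in T_w$, inequality (6) now yields

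$$\begin{aligned}p^T(u-z)&\le\nu^T(u-y)+\|y-z'\|+\nu^T(z'-z)+\eta\|u-z\|\\&\le2\eta+5M\eta^3+\eta(2M+\eta)\le5M\eta .\qquad∎\end{aligned}$$

### 3.3. Reshaping the poll.

A chart is *adapted* to $w$ if its full poll is inner and

$$\{y\in X:F_w(y)\le0\}\subset x+MAB .$$

A *core* is a ball $Q\subset P_0$ of radius $\tau$ on which $G_w\le-D/2+\delta/2$.

**Lemma 3.3.** *If the chart is adapted to $w$ and $(w,X)$ is deep, then (5) holds, every point of $2\tau B$ is inner, and a core exists.*

*Proof.* A minimizer of $F_w$ on $X$ has coordinates $u^*\in P_0$, which gives (5).

Suppose that $y\in2\tau B$ is outer. Apply (7) to a point $b$ of the full poll with $\nu(y)^Tb\ge1/\sqrt n$. This gives $1/\sqrt n-1/(2n)\le(5/4)^2/(3n)$, which is false for $n\ge2$.

Finally, $Q=\frac12(u^*+2\tau B)$ lies in $P_0$ and is a core by (3). ∎

The procedure **Reshape** starts from $P_0$ and performs the following step at most $N$ times, with $N$ as in Lemma 2.2.

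1. Write $E(P_j)$, in the original space, as $x'+\hat AB$. The columns of $\hat A$ are its principal semi-axes, and so are orthogonal. Put $A'=\hat A/(10n^2)$.
2. Evaluate the points $x'\pm A'e_i$. If they are all inner, return $(x',A',M')$ with $M'=50n^3$.
3. Otherwise let $v$ be the coordinates of an outer one. Compute $p=\mathrm{Cut}(w,0,v-\eta e_1)$, and set $P_{j+1}=P_j\cap\{u:p^T(u-v)\le6M\eta\}$.

**Proposition 3.4.** *Reshape uses $O(n^2\log^3(nM))$ evaluations. Suppose that $X=B(x,r)$, the chart $(x,A,M)$ is adapted to $w$, and $(w,X)$ is deep. Then Reshape returns a chart for $X$ that is adapted to $w$ and satisfies*

$$\{y\in B(x,2r):F_w(y)\le0\}\subset x'+M'A'B. \tag{11}$$

*Proof.* The count follows from Proposition 3.2. By Lemma 3.3, condition (5) holds and the small poll at $0$ is inner. Hence every $P_j$ contains $T_w$, which contains a core.

Each half-space satisfies (4), because $p^T(v-o)\le h(p)/(10n^2)$ and $6M\eta\le1/(80n^3)$. By Lemma 2.2, the procedure returns before making $N$ cuts.

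The returned full poll is inner. Since $x'+\hat AB\subset X$, we have $x'+A'B\subset X$ and $M'\|A'\|^2\le r^2/(2n)$. By John's theorem, the points represented by $T_w$ lie in $x'+10n^3A'B$.

It remains to prove (11), which also implies that the new chart is adapted. Let $y^*$ minimize $F_w$ on $X$, and let $y$ belong to the left side of (11). Put

$$m_1=\tfrac12(x+y^*),\qquad m_2=\tfrac13(2m_1+y).$$

Both points lie in $X$. Since $F_w(x)\le0$ and $\|y-m_1\|\le2.5r$, inequality (3) gives

$$F_w(m_1)\le-D/2+\delta/8,\qquad F_w(m_2)\le-D/3+\delta .$$

Both values are at most $-5\delta$. As the old chart is adapted, both points are represented in $T_w$. Thus $y=3m_2-2m_1\in x'+50n^3A'B$. ∎

### 3.4. Moving the poll.

The procedure **Descend** requires the small poll at $0$ to be inner for $w$. It keeps a center $a$, initially $0$, and a point $w^+$ with the largest value of $f$ in the small poll at $a$. Starting from $P_0$, it performs the following step $N$ times, stopping early if $P_j$ has empty interior.

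1. Evaluate the small poll at the center $z$ of $E(P_j)$. If it is inner for $w^+$, replace $a$ by $z$ and update $w^+$.
2. Compute $p=\mathrm{Cut}(w^+,a,z)$, and set $P_{j+1}=P_j\cap\{u:p^T(u-z)\le5M\eta\}$.

It then returns $a$ and $w^+$. The call to Cut is always permitted. If $a$ was not replaced, an outer point has just been found. If it was, then $w^+$ is itself outer, because $F_{w^+}(w^+)=0$.

**Proposition 3.5.** *Descend uses $O(n^2\log^3(nM))$ evaluations. The final small poll is feasible, and $f(w^+)\le f(w)$. If $(w,X)$ is deep and a core exists, then $f(w^+)\le f(w)-D/4$.*

*Proof.* Only the last assertion needs proof. Suppose that it fails. Since $f(w^+)$ never increases, we have $G_{w^+}\le G_w+D/4$ at every step. On the core $Q$, this gives

$$G_{w^+}\le-D/4+\delta/2,$$

which is negative and at most $-9\delta$. Thus (5) holds for $w^+$, and $Q\subset T_{w^+}$. By Proposition 3.2, all $N$ cuts preserve $Q$. This contradicts Lemma 2.2. ∎

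### 3.5. The algorithm and its complexity.

Figure 1 states the method. Besides $x_0$ and $s_0$, its only parameter is the radius $r$.

> **[0] Initialization**
> - Set $s=\min\{s_0,r/n\}$, $A_0=sI$, $M_0=r/s$, and $k=0$.
> - Let $w_0$ be the worst of the points $x_0\pm A_0e_i$.
>
> **[1] Iteration $k$**, with $X_k=B(x_k,r)$ and $w=w_k$
> - Apply Reshape to $(x_k,A_k,M_k)$, obtaining $(x',A',M')$.
> - Apply Descend in the chart $(x',A',M')$, obtaining $a$ and $w^+$.
> - Stop if either procedure cannot be carried out.
>
> **[2] Updates**, with $\eta'=1/(500n^3M')$
> - Set $x_{k+1}=x'+A'a$, $A_{k+1}=\eta'A'$, $M_{k+1}=2M'/\eta'$, and $w_{k+1}=w^+$.
> - Increase $k$ and return to [1].

**Fig. 1.** *The OrthoCut algorithm.*

The columns of every $A_k$ are orthogonal, and $w_k$ is the worst of the points $x_k\pm A_ke_i$. The initial chart is adapted to $w_0$. Iteration $0$ uses $O(n^2\log^3(n+r/s_0))$ evaluations. For $k\ge1$ we have $M_k=O(n^9)$, so each later iteration uses $O(n^2\log^3n)$.

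**Lemma 3.6.** *Suppose that $(x_k,A_k,M_k)$ is a chart for $X_k$ adapted to $w_k$, and that $(w_k,X_k)$ is deep. Let $D_k=-\min_{X_k}F_{w_k}$. Then iteration $k$ is completed,*

$$f(w_{k+1})\le f(w_k)-D_k/4,$$

*and $(x_{k+1},A_{k+1},M_{k+1})$ is a chart for $X_{k+1}$ adapted to $w_{k+1}$.*

*Proof.* The decrease follows from Proposition 3.4, then Lemma 3.3 in the new chart, then Proposition 3.5.

The updated triple is a chart because $M_{k+1}\|A_{k+1}\|^2=2\eta'M'\|A'\|^2\le r^2/n$. Its full poll is the final small poll of Descend, and so is inner.

Finally, $X_{k+1}\subset B(x_k,2r)$ and $F_{w_{k+1}}\ge F_{w_k}$. By (11) and $\|a\|\le M'$, the inner points of $X_{k+1}$ lie in

$$x'+M'A'B\subset x_{k+1}+2M'A'B=x_{k+1}+M_{k+1}A_{k+1}B.\qquad∎$$

The main result follows.

**Theorem 3.7.** *Let $f$ and $c$ be $\rho$-weakly convex with $\rho>0$, assume (1), and let $\varepsilon>0$. With $r=\varepsilon/(160\rho)$, OrthoCut produces an $\varepsilon$-stationary point $w_k$ for some $k\le2560\rho\Delta/\varepsilon^2$. It does so within*

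$$O\Big(n^2\log^3n\cdot\frac{\rho\Delta}{\varepsilon^2}+n^2\log^3\Big(n+\frac{\varepsilon}{\rho s_0}\Big)\Big)$$

*evaluations.*

*Proof.* While the pairs $(w_k,X_k)$ are deep, Lemma 3.6 applies, and each iteration lowers $f(w_k)$ by at least $10\delta=\varepsilon^2/(2560\rho)$. By (1), the first pair that is not deep has $k\le2560\rho\Delta/\varepsilon^2$. Since $\|w_k-x_k\|\le\|A_k\|\le r/2$, Lemma 2.1 gives $\Theta(w_k)\le3200\delta=\varepsilon^2/(8\rho)$. ∎

**Theorem 3.8.** *Let $f$ be convex, let $\Omega$ be closed and convex, and assume (1). Suppose that*

$$S=\{y\in\Omega:f(y)\le\max_{B(x_0,s_0)}f\}$$

*has diameter at most $r$. Then, until OrthoCut reaches a minimizer,*

$$f(w_{k+1})-f^*\le\tfrac34\big(f(w_k)-f^*\big).$$

*A gap of $\varepsilon<\Delta$ is therefore reached within $O(n^2\log^3n\,\log(\Delta/\varepsilon)+n^2\log^3(n+r/s_0))$ evaluations.*

*Proof.* The run depends on $\Omega$ but not on the function $c$ that describes it. We may thus take $\rho=0$ and $c(y)=\lambda(\psi(y-x_0)-1)$, where $\psi$ is the gauge of $\Omega-x_0$ and $\lambda>0$ is arbitrary. Whether a chart is adapted does not depend on $\lambda$.

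The point $x_k$ is the midpoint of two points of $S$, so $S\subset X_k$. Let $x^*$ be a minimizer, and put $y=(1-t)x^*+tx_0\in S$ with $0<t<1$. Then

$$D_k\ge\min\{f(w_k)-f(y),\,\lambda t\}.$$

If $f(w_k)>f^*$, the pair is deep for small $t$. Apply Lemma 3.6, let $\lambda\to\infty$, and then let $t\to0$. ∎

Fast convergence extends to nonconvex problems under an error bound of Polyak–Łojasiewicz type. In this variant only Descend is used.

**Theorem 3.9.** *Let $f$ and $c$ be $\rho$-weakly convex and $L$-Lipschitz, with $\rho,L>0$, and assume (1). Suppose that, for some $\kappa\ge1$,*

$$f(w)-f^*\le\kappa\,\Theta(w)\quad\text{whenever }w\in\Omega\text{ and }f(w)\le f^*+\Delta .$$

*Given these constants and $0<\varepsilon<\Delta$, a deterministic method returns $w\in\Omega$ with $f(w)-f^*\le\varepsilon$ after*

$$O\Big(\kappa n^2\log\frac{2\Delta}\varepsilon\cdot\log^3\Big(n+\kappa+\frac\Delta\varepsilon+\frac{L^2}{\rho\varepsilon}+\frac{\Delta}{\rho s_0^2}\Big)\Big)$$

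*evaluations.*

*Proof.* Let $J=\lceil\log_2(\Delta/\varepsilon)\rceil$, and define

$$\delta_j=\frac{2^{-j}\Delta}{6400\kappa},\qquad r_j=\sqrt{\delta_j/\rho},\qquad\alpha=\min\Big\{s_0,\frac{\delta_J}{4L},\frac{r_J^2}{nr_0}\Big\},\qquad M=\frac{r_0}\alpha .$$

Keep a center $x$, initially $x_0$, and the worst point $w$ of its small poll in the chart $(x,\alpha I,M)$. In stage $j=0,\dots,J-1$, call Descend $\lceil320\kappa\rceil$ times with $X=B(x,r_j)$, recentering after each call. The small poll keeps the same size and stays feasible.

Suppose that a call in stage $j$ starts with $f(w)-f^*>2^{-j-1}\Delta$. Then $\Theta(w)>3200\delta_j$, so $(w,X)$ is deep by Lemma 2.1.

Let $y^*$ minimize $F_w$ on $X$. Since $F_w(x)\le L\alpha\le\delta_j/4$, inequality (3) gives $F_w(\frac12(x+y^*))\le-D/2+\delta_j/4$. By Lipschitz continuity, the ball of radius $\alpha\tau$ around this midpoint represents a core. Proposition 3.5 therefore lowers $f(w)$ by at least $10\delta_j$.

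By induction, the gap is at most $2^{-j-1}\Delta$ after stage $j$. The total cost is $O(\kappa Jn^2\log^3(nM))$, which gives the stated bound. ∎

## 4. Lower bounds.

In this section the algorithm may be randomized and knows $f$ completely. Only $\Omega$ is hidden. We choose $\Omega$ at random and condition on the algorithm's own random choices, so that it can be treated as deterministic.

### 4.1. Hidden linear inequalities.

Let $a_1,\dots,a_m$ be independent random vectors in $\mathbb R^m$, with average $\bar a$. A *probe* specifies one linear inequality for each $a_i$. Its answer is the index of the first violated inequality, or "none". This is more informative than a yes/no answer.

A deterministic strategy making at most $q$ probes divides the possible values of $(a_1,\dots,a_m)$ into at most $(m+1)^q$ *cells*, according to the answers received. Every cell is a product set. The $a_i$ therefore remain independent conditionally on the cell.

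**Lemma 4.1.** *If the $a_i$ are standard Gaussian, then*

$$\mathbb E\,\big\|\mathbb E[\bar a\mid\mathrm{cell}]\big\|^2\le\frac{2q\log(m+1)}{m^2}.$$

*Proof.* Let $\mu_i=\mathbb E[a_i\mid\mathrm{cell}]$, and stack these vectors into $\mu$. Conditional independence gives $\mathbb E[\mu_i^T\mu_k]=\mathbb E[a_i^Ta_k]=0$ for $i\ne k$. The left side thus equals $\mathbb E\|\mu\|^2/m^2$.

Consider a cell of probability $P>0$. Jensen's inequality and the Gaussian moment generating function give $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/P$, that is, $\|\mu\|^2\le2\log(1/P)$. The mean of $\log(1/P)$ is at most the logarithm of the number of cells. ∎

The convex case needs only the product structure.

**Theorem 4.2.** *Let $n\ge4$ and $0<\varepsilon\le n^{-4}$. Consider convex problems satisfying (1) with $s_0=1$ and $\Delta=4$, and with $\operatorname{diam}\Omega\le6\sqrt n$. Suppose that on each of them an algorithm uses at most $q$ evaluations and, with probability at least $1/2$, returns a feasible point with gap at most $\varepsilon$. Then, with $m=\lfloor n/2\rfloor$,*

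$$q\ge\frac{m^2\log(1/\varepsilon)}{8\log(m+1)}.$$

*Proof.* Use variables $(\xi,z)\in\mathbb R^m\times\mathbb R^m$, confining any remaining coordinate to $[-1,1]$. Let the $a_i$ be uniform in the unit ball, and put

$$f=\frac1m\sum_i\xi_i+\frac12\|z\|^2,\qquad\Omega=\{\|z\|\le1,\ \|\xi\|_\infty\le3,\ \xi_i\ge a_i^Tz\text{ for all }i\}.$$

The assumptions hold at the starting point with all $\xi_i=2$ and all other coordinates zero. We have $f^*=-\frac12\|\bar a\|^2$, and $f-f^*\ge\frac12\|z+\bar a\|^2$ on $\Omega$. One probe answers one evaluation.

The output is constant on each cell. When all rows but $a_i$ are fixed, success confines $a_i$ to a ball of probability at most $\beta=(m\sqrt{2\varepsilon})^m$. A cell of probability $P$ has a factor of probability at least $P^{1/m}$. Using that factor, the probability of lying in the cell and succeeding is at most $\beta P^{1-1/m}$.

Summing over the cells with Hölder's inequality gives $\frac12\le\beta(m+1)^{q/m}$. Hence

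$$(m+1)^{q/m^2}\ge\frac1{n\sqrt{2\varepsilon}}\ge\varepsilon^{-1/8}.\qquad∎$$

### 4.2. A corridor with many gates.

For the nonconvex bound, we place independent systems of hidden inequalities along a corridor. The corridor shifts sideways inside each gate, which prevents the algorithm from skipping ahead.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\rho,\Delta,\varepsilon>0$, and suppose that $K=\rho\Delta/\varepsilon^2$ satisfies $C\log n\le K\le e^{n/C}$. Consider problems with a known linear objective and a $\rho$-weakly convex $c$ that satisfy (1) with $s_0=\varepsilon/(\rho\sqrt n)$. Suppose that on each of them an algorithm, with probability at least $1/2$, evaluates an $\varepsilon$-stationary point among its first $N$ evaluations. Then*

$$N\ge\frac{n^2K}{C\log n\,(\log(nK))^{1/4}}.$$

*Proof.* Taking $C$ large forces $n$ and $K$ to be large. Define

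$$m=\Big\lfloor\frac{n-1}3\Big\rfloor,\qquad H=3\sqrt{\log(nK)},\qquad\Lambda=H\sqrt m,$$

$$R=2\sqrt{3H+4},\qquad W=2R+6,\qquad J=\Big\lfloor\frac K{2\cdot10^4\,W}\Big\rfloor\ge1 .$$

Replacing $(f,c)$ by $\rho\lambda^2(f,c)(\cdot/\lambda)$, with $\lambda=100\varepsilon/\rho$, multiplies $\Theta$ and the gap by $\rho\lambda^2$. It therefore suffices to treat $\rho=1$ and $\varepsilon=1/100$. In that case $\Delta=10^{-4}K$, and stationarity means $\Theta\le1/80000$.

*The instance.* The variables are $t\in\mathbb R$ and $v,z,\xi\in\mathbb R^m$. Any others are unused. The objective is $f=-t$, and $x_0=0$. For $0\le j<J$, put

$$I_j=[jW+R,\ jW+R+6].$$

Let $v_0=0$, and let $v_1,\dots,v_J$ be independent and uniform in the ball of radius $4$. Define a path $V(t)$ that is locally constant outside the intervals $I_j$ and moves along the segment from $v_j$ to $v_{j+1}$ during $I_j$. It accelerates uniformly on the first half of $I_j$ and decelerates uniformly on the second. Then $\|V'\|\le3$, and $V'$ is $1$-Lipschitz.

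Let $a_i^j$, for $1\le i\le m$ and $0\le j<J$, be independent standard Gaussian vectors, independent of the path. Write $\bar\xi$ for the mean of the $\xi_i$, and $d_j=\operatorname{dist}(t,I_j)$. Gate $j$ is the function

$$g_j=\max_i\{\Lambda(\xi_i-\bar\xi)-(a_i^j)^Tz\}+\tfrac18-\tfrac12d_j^2 .$$

Let $c$ be the maximum of all the gates and of

$$c_1=\|z\|-1,\qquad c_2=\Lambda\|\xi\|_\infty-H-1,\qquad c_3=\|v-V(t)\|-1,\qquad c_4=t-JW .$$

Each piece is $1$-weakly convex, and is convex for fixed $t$. For $c_3$, this follows by writing the norm as a maximum of linear forms.

*A likely event.* Put $z^j=\bar a^j/(2\|\bar a^j\|)$. Let $\mathcal G$ be the event that, for all $i,j$ and all $k\ne j$,

$$\|\bar a^j\|\ge\tfrac12,\qquad\|a_i^j\|\le2\sqrt m,\qquad|(a_i^j-\bar a^j)^Tz^j|\le H,\qquad|(a_i^k)^Tz^j|\le H .$$

The vectors $a_i^j-\bar a^j$ and $a_i^k$ are independent of $z^j$. Standard Gaussian and chi-squared tail bounds give

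$$\Pr(\text{not }\mathcal G)\le Je^{-m/8}+mJe^{-m/2}+2mJ^2e^{-H^2/2}\le\tfrac1{20}.$$

On $\mathcal G$, the ball of radius $1/(2\sqrt m)$ about $0$ is feasible. Indeed, $c_1,\dots,c_4$ are negative there, and each gate is at most $H+\frac98-\frac12(R-1)^2<0$. The gap on this ball is at most $JW+1\le\Delta$. So (1) holds.

*Stationary points lie beyond the last gate.* Assume $\mathcal G$, and let $x$ be feasible with $t\le JW-R$. Let $I_j$ be an interval nearest to $t$. Define $x^\circ$ to have the same $t$ and unused coordinates as $x$, and

$$v^\circ=V(t),\qquad z^\circ=z^j,\qquad\Lambda\xi_i^\circ=(a_i^j-\bar a^j)^Tz^j .$$

Then $\|x^\circ-x\|^2\le1+\frac94+9$. At $x^\circ$, the pieces $c_1,c_2,c_3$ are at most $-\frac12$, and every gate satisfies

$$g_k(x^\circ)\le-\tfrac18-\tfrac14d_k^2 .$$

For $k=j$, this holds because $(\bar a^j)^Tz^j\ge\frac14$. For $k\ne j$, it holds because the maximum in $g_k$ is at most $2H$ and $d_k\ge R$.

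Let $\gamma=1/832$. Obtain $y$ from $(1-\gamma)x+\gamma x^\circ$ by increasing $t$ by $\gamma/32$. This last move raises $g_k$ by at most $\gamma d_k/32$ and $c_3$ by at most $3\gamma/32$. It follows that $F_x(y)\le-\gamma/32$. Since $\|y-x\|^2\le13\gamma^2$,

$$\Theta(x)\ge\frac\gamma{32}-13\gamma^2=\frac1{53248}>\frac1{80000}.$$

Thus $x$ is not stationary.

*A simulated run.* We answer the algorithm in phases $j=0,\dots,J-1$. At the start of phase $j$, the simulator knows $v_0,\dots,v_j$ and the gates with index below $j$. It treats each evaluation as follows.

- If $c_1>0$, $c_2>0$, or $t$ lies to the right of $I_j$, it answers no.
- Otherwise it probes gate $j$, and answers no if $g_j>0$.
- If $g_j\le0$ and $t\in I_j$, it looks at $v_{j+1}$ and all of gate $j$, and the phase ends with this evaluation.
- Whenever $g_j\le0$, it answers according to $c_3$ and the earlier gates, ignoring the later gates.

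In the simulated run, a point evaluated in phase $j$ is independent of the later gates and of $v_{j+1},\dots,v_J$. The answer can be wrong in only two ways.

First, an ignored gate may be violated. Such a gate is at distance at least $2R$, so this requires $-(a_i^k)^Tz>H$ for some $i$ and some $k>j$. The probability is at most $mJe^{-H^2/2}$.

Second, a point to the right of $I_j$ may satisfy $c_3\le0$. There, $V(t)$ gives weight at least $\frac12$ to an unseen $v_k$, which must then lie in a prescribed ball of radius at most $2$. The probability is at most $2^{-m}$.

Put $q=\lfloor m^2/(1024\log(m+1))\rfloor$, and suppose that $N\le Jq/2$. The probability that the simulation ever answers wrongly is then at most

$$n^2K\big(mJe^{-H^2/2}+2^{-m}\big)\le\tfrac1{20}.$$

*Most phases are long.* Gate $j$ is independent of the simulated history before phase $j$. Condition on that history, and consider the first $q$ evaluations of the phase.

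When the phase ends, averaging the inequalities in $g_j\le0$ gives $(\bar a^j)^Tz\ge\frac18$, with $\|z\|\le1$. This holds throughout the corresponding cell, so $\|\mathbb E[\bar a^j\mid\mathrm{cell}]\|\ge\frac18$. By Lemma 4.1 and Markov's inequality, the phase ends within $q$ evaluations with probability at most

$$\frac{128\,q\log(m+1)}{m^2}\le\frac18 .$$

If all $J$ phases end within $Jq/2$ evaluations, then at least $J/2$ of them last at most $q$ evaluations. By Markov's inequality, this has probability at most $\frac14$.

*Conclusion.* On $\mathcal G$, success requires a feasible point to the right of $I_{J-1}$. So either the simulation answers wrongly or all phases end. The probability of $\mathcal G$ together with success is therefore at most $\frac1{20}+\frac14$. By hypothesis it is at least $\frac12\cdot\frac{19}{20}$, a contradiction.

Hence $N>Jq/2$. Since $W=O((\log(nK))^{1/4})$, this is the claimed bound. ∎

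## 5. Discussion.

OrthoMADS was designed so that a direct search could be deterministic without weakening its guarantees. For weakly convex problems with Boolean constraints, Theorems 3.7 and 4.3 establish a quantitative form of that goal. In the range of Theorem 4.3, the deterministic and randomized complexities are both $n^2\rho\Delta/\varepsilon^2$ up to logarithms. The upper and lower bounds differ by a factor $O(\log^4n\,(\log(nK))^{1/4})$. For convex problems, in the range of Theorem 4.2, the factor is $O(\log^4n)$.

The results have three limitations. First, Theorem 3.7 guarantees that some iterate is $\varepsilon$-stationary, but the method does not certify which one. Second, the work of computing inscribed ellipsoids is not counted, and the constants are large. Third, Cut relies on exact answers at very closely spaced points. After the first iteration, resolving its shortest steps takes on the order of $n\log^2n$ bits beyond the scale of the poll. We make no claim about noisy simulations or numerical performance.

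The third limitation raises the main remaining question: can a deterministic method attain the same evaluation counts when it may only resolve distances that are polynomially small in $n$ and $\varepsilon$?
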